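# Adaptive Adversaries in MDPs: Optimal Dimension Dependence and a Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic adversarial Markov decision processes (AMDPs) with unknown transitions and bandit feedback, where the adversary is *adaptive*: it picks each cost function after seeing the earlier episodes. The recent efficient $\sqrt K$-regret algorithms for linear AMDPs all assume costs that are fixed in advance. We introduce FN-PO, which normalizes each return by the features of the present and future episodes only. With dimension $d$, $A$ actions, horizon $H$ and $K$ episodes, it runs in polynomial time and has regret $\tilde O(H^{5/2}\sqrt{dK\log A})$ against adaptive adversaries, with high probability and no additive term. The dependence on $d$ and $K$ is optimal. A variant needs only the total cost of each episode and loses one factor of $H$. We also determine the memory that an adaptive adversary forces. With $S$ states, $\tilde O(SA)$ bits suffice for regret $\tilde O(H^2\sqrt{SAK})$, while every learner with at most $SA/2^{15}$ bits can be forced to regret $\Omega(HK)$.

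## 1 Introduction

In an AMDP the transitions are fixed but unknown, the costs change between episodes, and the learner competes with the best policy in hindsight. Jin et al. (2020a) proved $\sqrt K$ regret for tabular AMDPs with bandit feedback, against an adversary that reacts to the learner's past. Such a guarantee is needed whenever the costs come from another learner or from a dual variable.

Levy, Rosenberg, Cohen and Mansour (2026) obtained the optimal $\sqrt S$ dependence with SN-PO, a model-free algorithm with $O(SA)$ memory, and extended it to linear AMDPs. They assume an oblivious adversary, as do the other efficient $\sqrt K$ algorithms for linear AMDPs (Kulkarni et al., 2026; Liu et al., 2026). They also argue heuristically that an adaptive adversary can bias their estimator. They leave open adaptive adversaries, aggregate feedback in linear AMDPs, and a gap of $\sqrt d$ in the regret.

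We resolve these three questions. We also show that, against an adaptive adversary, a memory of order $SA$ is necessary for any nontrivial guarantee.

**Table 1.** Regret bounds, up to logarithmic factors. The bound marked $\star$ holds in expectation.

| Setting | Algorithm | Regret | Adversary |
|---|---|---|---|
| Linear, bandit | Kulkarni et al. (2026) | $d^3H^4\sqrt K$ | oblivious |
| | Levy et al. (2026) | $(d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt K$ | oblivious |
| | **FN-PO** | $H^{5/2}\sqrt{dK\min\{d,\log A\}}$ | adaptive |
| Linear, aggregate | Liu et al. (2026)$^\star$ | $d^5H^{9/2}\sqrt K$ | oblivious |
| | **FN-PO-Agg** | $H^{7/2}\sqrt{dK\min\{d,\log A\}}$ | adaptive |
| Tabular, $\tilde O(SA)$ memory | Levy et al. (2026) | $H^{7/4}\sqrt{SAK}$ | oblivious |
| | **FN-PO** | $H^2\sqrt{SAK}$ | adaptive |
| Tabular, $SA/2^{15}$ bits | **Lower bound** | $\Omega(HK)$ | adaptive |

**Contributions.**

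- **Linear AMDPs.** To our knowledge, FN-PO is the first efficient algorithm with $\sqrt K$ regret against adaptive adversaries (Theorem 1). It also improves the bounds of Table 1 for oblivious adversaries, for all $d$ and $H$.
- **Aggregate feedback.** The same dependence on $d$, $A$ and $K$ holds when only episode totals are observed (Theorem 8).
- **A memory threshold.** In tabular AMDPs, $\tilde O(SA)$ bits give $\sqrt{SAK}$ regret, and a small constant times $SA$ bits give linear regret (Theorems 9 and 10). Up to a factor $H$ in the memory, the lower bound holds for *every* kernel whose states are all reachable.
- **New technique.** Forward normalization turns self-normalized least squares into a martingale, although the targets depend on earlier samples (Lemma 4).

**Comparison with earlier work.** From Levy et al. we take the regret decomposition, the shifted returns, the blocks adapted to visitation, and the use of exchangeability to cancel an unknown covariance. Their identity needs targets that are fixed before the block starts, and ours does not. From Kulkarni et al. we take rejection sampling of later trajectories and the treatment of pending estimates as delayed feedback. Schneider and Zimmert (2023) use rejection to a snapshot policy in contextual bandits. The linear algorithms of Kulkarni et al. and Levy et al. partition the feature space and need uniform convergence over the partitions. We test each feature separately and use no covering argument.

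Against an oblivious adversary, multi-armed bandits admit sublinear regret with polylogarithmic memory (Braverman et al., 2026; Brukhim et al., 2026). With full information and an adaptive adversary, about $\sqrt A$ bits suffice for any constant average regret (Peng and Rubinstein, 2023). Theorem 10 shows that adaptivity and bandit feedback together require $\Omega(A)$ bits per state. Its adversary hides a set of good actions and spoils those that the learner uses, as in the lower bound of Peng and Rubinstein.

## 2 Problem Setting

The state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$ is countable and layered, with $\mathcal S_1=\{s_1\}$. There are $A\ge2$ actions, and $x=(s,a)$ denotes a pair. In a *linear AMDP* (Jin et al., 2020b), a known map $\phi$ into $\mathbb R^d$ satisfies, on layer $h$,
$$p(s'\mid x)=\langle\phi(x),\psi_h(s')\rangle,\qquad c^k(x)=\langle\phi(x),\zeta_h^k\rangle\in[0,1],$$
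where $\sum_{s'}\|\psi_h(s')\|<\infty$. We assume that the constant function is linear on each layer; otherwise we append a constant feature.

Let $d_h$ be the dimension of the span of the features of layer $h$, and let $D:=\sum_hd_h\le(d+1)H$. A *tabular* AMDP with $S$ states in total has one-hot features and $D=SA$.

**Interaction protocol.** In episode $k\le K$, where $K\ge2$, the learner picks a Markov policy $\pi^k$ and observes the pairs $x_h^k=(s_h^k,a_h^k)$ of its trajectory. Under *bandit feedback* it sees each $c^k(x_h^k)$. Under *aggregate feedback* it sees only their sum $C^k$.

The $\sigma$-algebra $\mathcal F_{k-1}$ contains all randomness of the learner, the environment and the adversary before episode $k$. We assume only that $c^k$ and $\pi^k$ are $\mathcal F_{k-1}$-measurable.

**Values, occupancies and regret.** Let $q^\pi(s)$ and $q^\pi(x)$ be the probabilities that $\pi$ visits $s$ and $x$. With $V^k(\pi):=\sum_xq^\pi(x)c^k(x)$,
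$$\mathrm{Reg}_K:=\sum_{k=1}^KV^k(\pi^k)-\min_\pi\sum_{k=1}^KV^k(\pi).$$
The minimizer is random, so our bounds must hold for all comparators at once. The letter $C$ denotes universal constants. The notation $\tilde O$ hides logarithms of $D,H,K$ and $1/\delta$.

## 3 Forward-Normalized Policy Optimization

### 3.1 The Algorithm

**Intuition.** SN-PO divides the returns of a block by the number of visits in that block. An adaptive adversary has seen part of this count when it picks a cost. We instead normalize episode $k$ by episodes $k,k+1,\dots$ only. If the unordered collection of their features is revealed, the feature of episode $k$ is a uniform draw from that collection, whatever the adversary has done. The Gram matrix of the collection is then exactly the right normalizer.

**Parameters.** Let $\iota:=\log(8DHK/\delta)$ and $J:=\log A+\iota$. Let $m$ and $W$ be the least powers of two with
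$$m\ge(80\iota)^2,\qquad W\ge\frac{\iota}{H}\sqrt{\frac{DK}{J}}.$$
Set $\eta:=1/(C_0H^2W)$ with $C_0:=12000$. Unless $m\le W\le K$, the algorithm plays the uniform policy.

**Periods and thinning.** Period $r$ consists of episodes $(r-1)W+1,\dots,rW$. For $r\ge2$, the *reference policy* $\bar\pi_r$ is the policy of the first episode of period $r-1$.

For each layer $h$ and each episode $k$ of periods $r-1$, $r$ and $r+1$, we *keep* the episode with probability
$$\frac12\prod_{j\le h}\frac{\bar\pi_r(a_j^k\mid s_j^k)}{\pi^k(a_j^k\mid s_j^k)},\tag{1}$$
using a fresh coin. By Lemma 3, this number is at most one. Set $X_k:=\phi(x_h^k)$ if the episode is kept and $X_k:=0$ otherwise. We suppress the dependence of $X_k$ on $r$ and $h$.

**Blocks.** A set $T$ of episodes *covers* a vector $\varphi$ if $\varphi\varphi^\top\preceq\sum_{k\in T}X_kX_k^\top$. For a power of two $n\le W/m$, split the first $mn$ episodes of period $r-1$ into $m$ consecutive groups of size $n$. A pair $x$ *passes at $n$* if at least half of these groups cover $\phi(x)$.

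If $x$ passes at some $n$, it is *active* in period $r$. We then take the least such $n$, set $\Lambda_r(x):=mn$, and divide the period into blocks of this length. Otherwise $x$ is *inactive* and $\Lambda_r(x):=0$. In period 1 all pairs are inactive.

**Optimistic returns.** The bonus in period $r$ is $\beta_r(x):=\Lambda_r(x)/W\le1$. Starting from $Z_{H+1}^k:=0$, define
$$Y_h^k:=1+c^k(x_h^k)+Z_{h+1}^k,\qquad Z_h^k:=\bigl(Y_h^k-\beta_r(x_h^k)\bigr)\mathbf 1\{x_h^k\text{ is active}\}.\tag{2}$$
Then $1\le Y_h^k\le2H$.

**The block estimate.** Let $b=\{t+1,\dots,t+\Lambda\}$ be a block of a pair $x$ in layer $h$. Write $\varphi=\phi(x)$, $Y_k=Y_h^k$ and $R=2H$. For $k\in b$, let
$$G_k:=\sum_{j=k}^{t+2\Lambda}X_jX_j^\top,\qquad N_k:=t+2\Lambda-k+1,\qquad I_k:=\mathbf 1\{\varphi\varphi^\top\preceq\tfrac8mG_k\}.$$
The estimate is
$$\widehat L_b(x):=\operatorname{clip}_{[-2\Lambda R,\,2\Lambda R]}\Bigl(\sum_{k\in b}I_k\,N_k\,\varphi^\top G_k^\dagger X_kY_k\Bigr).\tag{3}$$

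**Policy update.** After episode $t+2\Lambda$, the pair receives a loss $g_b(x)$ within $1/K$ of $\widehat L_b(x)-\Lambda\beta_r(x)/2$. The tolerance allows for rounding. Let $\ell_k(x)$ be the total loss that $x$ receives after episode $k$. The policy is
$$\pi^k(a\mid s)\propto\exp\Bigl(-\eta\sum_{j<k}\ell_j(s,a)\Bigr).\tag{4}$$
It is evaluated only at visited states, from the stored samples.

> **Algorithm 1 (FN-PO).** In each episode $k$, with $r$ the current period:
> 1. Play the policy (4) and compute the returns (2).
> 2. Thin the episode by (1), at every layer, for each of the references $r-1,r,r+1$ that is defined.
> 3. Deliver the loss of every block with $t+2\Lambda=k$.
> 4. If the period ends, use its samples to define the block lengths $\Lambda_{r+1}$.

### 3.2 Regret Guarantee

**Theorem 1 (Linear AMDPs with bandit feedback).** *FN-PO runs in time polynomial in $d,H,A,K$. Against every adaptive adversary, with probability at least $1-\delta$,*
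$$\mathrm{Reg}_K\le C\,H^2\iota^2\sqrt{DK(\log A+\iota)}=\tilde O\bigl(H^{5/2}\sqrt{dK\log A}\bigr).$$

The theorem uses no bounds on the norms of features or parameters. Under the usual normalization, features have norm at most one and action values have parameters of norm at most $H\sqrt d$. We may then restrict each state to a $1/K$-net of its features, which has at most $(3K)^d$ elements. This adds at most $H^2\sqrt d$ to the regret and replaces $\log A$ by $d\log(3K)$, as in Table 1.

With two actions, the tabular lower bound is $\Omega(H^{3/2}\sqrt{dK})$ (Domingues et al., 2021). With $2^{\Theta(d)}$ actions, the lower bound is $\Omega(dH^{3/2}\sqrt K)$ (Zhou et al., 2021). Theorem 1 matches both up to a factor $H$ and logarithms.

## 4 Analysis

We assume $m\le W\le K$, since otherwise the bound of Theorem 1 exceeds $HK$. We complete the last period with zero costs, which leaves the regret unchanged. To deliver the pending losses, we append one more period in which all pairs are inactive. It is not counted in the regret. Write $\mathcal H_r:=\mathcal F_{(r-2)W}$, so that $\bar\pi_r$ is $\mathcal H_r$-measurable.

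### 4.1 Regret Decomposition

For $k$ in period $r$, define backward from layer $H$
$$v^k:=1+c^k+pU^k,\qquad z^k:=(v^k-\beta_r)\mathbf 1\{\text{active}\},\qquad U^k(s):=\langle\pi^k(\cdot\mid s),z^k(s,\cdot)\rangle.$$
Here $(pU)(x):=\sum_{s'}p(s'\mid x)U(s')$, which is zero on layer $H$.

By backward induction, $v^k(x_h^k)$ is the mean of $Y_h^k$ given $\mathcal F_{k-1}$ and the trajectory up to $x_h^k$. On each layer, $v^k(x)=\langle\phi(x),\theta_k\rangle$ for an $\mathcal F_{k-1}$-measurable vector $\theta_k$.

**Lemma 2 (Levy et al., 2026).** *For every policy $\pi$,*
$$V^k(\pi^k)-V^k(\pi)=\sum_{s,a}q^\pi(s,a)\bigl(U^k(s)-v^k(s,a)\bigr)+\sum_xq^{\pi^k}(x)\bigl(v^k(x)-z^k(x)\bigr).$$

*Proof.* The first sum telescopes over the layers to $U^k(s_1)-H-V^k(\pi)$. The second is the negative of the same sum with $\pi=\pi^k$. ∎

We call the two sums the *local regret* and the *cost of optimism*.

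### 4.2 Forward Normalization

**Lemma 3 (Drift).** *Let $k$ range over periods $r-1$, $r$ and $r+1$. On every sample path, $\pi^k(a\mid s)/\bar\pi_r(a\mid s)\in[2^{-1/H},2^{1/H}]$. Summing over consecutive episodes in this range,*
$$\sum_k\bigl|\pi^{k+1}(a\mid s)-\pi^k(a\mid s)\bigr|\le200\,\eta HW\,\bar\pi_r(a\mid s).$$

*Proof.* Clipping gives $|g_b|\le5H\Lambda$. The blocks delivered in these periods belong to periods $r-2,\dots,r+1$. Hence $\sum_k|\ell_k(x)|\le20HW$ for every pair. The log-ratio is therefore at most $40\eta HW\le(\log2)/H$ in absolute value.

Since $\eta|\ell_k|\le1$, one update changes $\log\pi(a\mid s)$ by at most
$$\eta|\ell_k(s,a)|+2\eta\bigl\langle\pi^k(\cdot\mid s),|\ell_k(s,\cdot)|\bigr\rangle.$$
Because $\pi^k\le2\bar\pi_r$, these changes sum to at most $100\eta HW$. Multiplying by $2\bar\pi_r(a\mid s)$ gives the second claim. ∎

So (1) is a probability. Given $\mathcal F_{k-1}$, a trajectory prefix occurs and is kept with exactly half its probability under $\bar\pi_r$. The conditional law of $X_k$ is thus the same in all three periods, and it is $\mathcal H_r$-measurable. The coin in (1) depends only on the prefix, so it does not affect the conditional mean of $Y_h^k$. Every block therefore satisfies the hypotheses of the next lemma.

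**Lemma 4 (Forward normalization).** *Let $\Lambda=mn$ with $m\ge16$, and let $(X_k,Y_k)_{k\le2\Lambda}$ be adapted to a filtration $(\mathcal F_k)$. Let $\varphi$ be $\mathcal F_0$-measurable. Assume:*

1. *given $\mathcal F_{k-1}$, every $X_k$ has the same $\mathcal F_0$-measurable law $P$;*
2. *for $k\le\Lambda$, we have $\mathbb E[X_kY_k\mid\mathcal F_{k-1},X_kX_k^\top]=X_kX_k^\top\theta_k$, where $\theta_k$ is $\mathcal F_{k-1}$-measurable, $|Y_k|\le R$ and $|\varphi^\top\theta_k|\le R$.*

*Let $\rho$ be the probability that $n$ independent draws from $P$ cover $\varphi$. Then the estimate (3), with $t=0$, satisfies*
$$\Bigl|\mathbb E\Bigl[\widehat L-\sum_{k\le\Lambda}\varphi^\top\theta_k\Bigm|\mathcal F_0\Bigr]\Bigr|\le\Lambda R\Bigl(4\Lambda e^{-\sqrt m/16}+e^{-m/32}+\mathbf 1\{\rho<\tfrac14\}\Bigr).$$

*Proof.* Condition on $\mathcal F_0$. Let $O_k:=X_kX_k^\top$, and let $\mathcal U_k$ be the multiset $\{O_k,\dots,O_{2\Lambda}\}$. Define
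$$\mathcal G_{k-1}:=\mathcal F_{k-1}\vee\sigma(\mathcal U_k).$$
This is a filtration, because $\mathcal U_k$ is determined by $O_k$ and $\mathcal U_{k+1}$. The quantities $G_k$, $I_k$ and $\theta_k$ are $\mathcal G_{k-1}$-measurable. The term $T_k:=I_kN_k\varphi^\top G_k^\dagger X_kY_k$ is $\mathcal G_k$-measurable.

*Step 1 (Mean).* By hypothesis 1, the matrices $O_{k+1},\dots,O_{2\Lambda}$ are i.i.d. and independent of $\mathcal F_k$, for every $k\ge0$. This has two consequences. First, hypothesis 2 remains true if we also condition on these matrices. Second, given $\mathcal G_{k-1}$, the matrix $O_k$ is a uniform draw from $\mathcal U_k$, so its mean is $G_k/N_k$.

When $I_k=1$, the vector $\varphi$ lies in the range of $G_k$. Therefore
$$\mathbb E[T_k\mid\mathcal G_{k-1}]=I_k\,\varphi^\top G_k^\dagger G_k\theta_k=I_k\,\varphi^\top\theta_k.$$

*Step 2 (Clipping).* When $I_k=1$, we have $\varphi^\top G_k^\dagger\varphi\le8/m$. Also $X_k^\top G_k^\dagger X_k\le1$. Hence
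$$|T_k|\le\frac{6\Lambda R}{\sqrt m},\qquad\mathbb E[T_k^2\mid\mathcal G_{k-1}]\le I_kN_kR^2\,\varphi^\top G_k^\dagger\varphi\le\frac{16\Lambda R^2}{m}.$$
By Freedman's inequality (Freedman, 1975), a martingale with increments bounded by $B$ and total conditional variance at most $V$ exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2V+2Bu/3))$.

Take $B=12\Lambda R/\sqrt m$, $V=16\Lambda^2R^2/m$ and $u=\Lambda R$. It follows that $|\sum_kT_k|>2\Lambda R$ with probability at most $2e^{-\sqrt m/16}$. Since $|\sum_kT_k|\le2\Lambda^2R$ always, clipping changes the mean by at most $4\Lambda^2Re^{-\sqrt m/16}$.

*Step 3 (Coverage).* Episodes $\Lambda+1,\dots,2\Lambda$ form $m$ independent groups of size $n$. If at least $m/8$ of them cover $\varphi$, then every $I_k$ equals one. When $\rho\ge1/4$, Hoeffding's inequality shows that this fails with probability at most $e^{-m/32}$. ∎

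For a block $b=\{t+1,\dots,t+\Lambda\}$ of $x$, let $L_b(x):=\sum_{k\in b}v^k(x)$. Its *bias* is $\mathbb E[\widehat L_b(x)-L_b(x)\mid\mathcal F_t]$. Let $\xi_r(x)$ be the sum of the absolute biases of the blocks of $x$ in period $r$.

**Lemma 5 (Bias).** *For every pair, $0\le\xi_r(x)\le6HW$ and $\mathbb E[\xi_r(x)\mid\mathcal H_r]\le1/K$.*

*Proof.* The first bound follows from clipping. If the coverage probability at some $n$ is below $1/4$, then $x$ passes at $n$ with probability at most $e^{-m/8}$, by Hoeffding's inequality. Lemma 4 and a union bound over $n$ give
$$\mathbb E[\xi_r(x)\mid\mathcal H_r]\le2HW\bigl(4We^{-\sqrt m/16}+e^{-m/32}+We^{-m/8}\bigr)\le12HK^2e^{-5\iota}\le\frac1{2K}.\qquad∎$$

### 4.3 Local Regret and Cost of Optimism

Over one period, an active pair collects a total bonus of $W\beta_r=\Lambda_r$. Its errors from noise, delay and the update are all $O(\eta H^2W\Lambda_r)=O(\Lambda_r/C_0)$, so the bonus pays for them. Appendix A gives the full proof.

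**Lemma 6 (Local regret).** *Fix a state $s$. With probability at least $1-e^{-\iota}$,*
$$\max_a\sum_k\bigl(U^k(s)-v^k(s,a)\bigr)\le C\iota J/\eta.$$

**Lemma 7 (Cost of optimism).** *With probability at least $1-e^{-\iota}$,*
$$\sum_k\sum_xq^{\pi^k}(x)\bigl(v^k(x)-z^k(x)\bigr)\le C\bigl(H^2W\iota+DH\iota^3K/W\bigr).$$

*Proof.* We use the standard leave-one-out bound on leverage scores. Fix $r\ge2$ and $h$, and condition on $\mathcal H_r$. Take $n+1$ independent thinned features, with Gram matrix $G$. One of them, say $X$, is not covered by the others exactly when $X^\top G^\dagger X>1/2$. These scores sum to $\operatorname{rank}G\le d_h$. By symmetry, $X$ is uncovered with probability at most $2d_h/n$.

Episodes are kept with probability $1/2$. So a group of size $n$ fails to cover an independent pair $x\sim q^{\bar\pi_r}$ of layer $h$ with probability at most $4d_h/n$. By Markov's inequality, $x$ fails to pass at $n$ with probability at most $8d_h/n$. A pair with $\Lambda_r(x)=2mn$ has failed at $n$, and an inactive pair has failed at $W/m$. Thus
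$$\mathbb E[\beta_r(x)]\le\frac mW(1+16d_h\log_2W),\qquad\Pr(x\text{ is inactive})\le\frac{8d_hm}{W}.$$

Define
$$\omega_r:=\sum_xq^{\bar\pi_r}(x)\bigl(\beta_r(x)+2H\,\mathbf 1\{x\text{ is inactive}\}\bigr)\in[0,2H^2].$$
It is $\mathcal H_{r+1}$-measurable, and $\mathbb E[\omega_r\mid\mathcal H_r]\le CDH\iota^3/W$. Since $e^u\le1+2u$ on $[0,1]$, the exponential Markov inequality gives, with probability at least $1-e^{-\iota}$,
$$\sum_r\omega_r\le2\sum_r\mathbb E[\omega_r\mid\mathcal H_r]+2H^2\iota.$$
By Lemma 3, period $r$ contributes at most $2W\omega_r$ to the cost of optimism. Period 1 contributes at most $2H^2W$. ∎

**Proof of Theorem 1.** It remains to pass from a fixed state to all comparators. For $h<H$, the distributions $p(\cdot\mid x)$ of layer $h$ form a bounded subset of a space of dimension at most $d_h$. Choose a basis among them whose determinant is at least half the supremum in absolute value. This is a barycentric spanner (Awerbuch and Kleinberg, 2008): by Cramer's rule, every $p(\cdot\mid x)$ has coefficients in $[-2,2]$.

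Let $\nu$ be the point mass at $s_1$ plus twice the sum of all these basis distributions. Then $\nu$ is deterministic, has total mass at most $2D$, and satisfies $q^\pi(s)\le\nu(s)$ for all $\pi$ and $s$.

Call a state *bad* if the bound of Lemma 6 fails there. The expected $\nu$-mass of the bad states is at most $2De^{-\iota}=\delta/(4HK)$. With probability at least $1-\delta/4$, their mass is therefore at most $1/(HK)$. Each state has local regret at most $4HK$, so the bad states contribute at most $4$ for every comparator.

Since $\sum_sq^\pi(s)=H$, Lemmas 2, 6 and 7 give, with probability at least $1-\delta/2$,
$$\mathrm{Reg}_K\le C\bigl(H^3W\iota J+DH\iota^3K/W\bigr).$$
The choice of $W$ balances the two terms. Evaluating (4) at a state takes polynomially many operations on $d\times d$ matrices. ∎

## 5 Aggregate Feedback

**Technical challenges.** The total $C^k$ includes the cost incurred before layer $h$, whose conditional mean is not linear in $\phi(x_h^k)$. Levy et al. show that this misleads least squares on the features. We regress on differences of features, whose sign is random, and so cancel the earlier cost. As in their tabular algorithm, optimism comes from a separate return that the learner can compute itself.

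**Algorithm.** We assume $H\ge2$, since the two feedback models coincide for $H=1$. FN-PO-Agg makes three changes to FN-PO.

1. It computes the returns (2) with $c^k$ replaced by zero. Let $v_0^k$ and $z_0^k$ be the corresponding functions of Section 4.1, and let $\widehat L^0_b$ be the estimate (3) with $R=H$.
2. When it thins episode $k$, it also draws a fresh action $a'\sim\bar\pi_r(\cdot\mid s_h^k)$. It sets $X_k':=\phi(s_h^k,a_h^k)-\phi(s_h^k,a')$ if the episode is kept, and $X_k':=0$ otherwise.
3. At the end of period $r-1$, each state draws an independent pivot $\bar a_r(s)\sim\bar\pi_r(\cdot\mid s)$. Pivots are sampled only when needed. Let $\phi_r'(s,a):=\phi(s,a)-\phi(s,\bar a_r(s))$. To pass at $n$, a pair $x$ must also pass the test for $\phi'_r(x)$ with the samples $X'_k$.

Let $\widehat L_b'$ be the estimate (3) with $\varphi=\phi_r'(x)$, samples $X_k'$, labels $C^k/H$ and $R=1$. The algorithm uses $\widehat L_b:=\widehat L_b^0+\widehat L_b'-\Lambda/2$.

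**Theorem 8 (Linear AMDPs with aggregate feedback).** *FN-PO-Agg runs in polynomial time. Against every adaptive adversary, with probability at least $1-\delta$, it satisfies $\mathrm{Reg}_K\le CH^3\iota^2\sqrt{DK(\log A+\iota)}$.*

*Proof.* Let $Q^k(x)=\langle\phi(x),\vartheta_k\rangle\in[0,H]$ be the action value of $\pi^k$ under $c^k$. Condition on $\mathcal F_{k-1}$, on the episode being kept, on its trajectory up to $s_h^k$, and on the unordered pair $\{a_h^k,a'\}$. By (1), the two actions were drawn independently from $\bar\pi_r$. Each is thus equally likely to be the one that was played.

The cost before layer $h$ therefore cancels, and the conditional mean of $X_k'C^k/H$ is $X_k'X_k'^\top\vartheta_k/(2H)$. So Lemma 4 applies to $\widehat L_b'$ with $\theta_k=\vartheta_k/(2H)$. Define
$$u^k(s,a):=\frac{Q^k(s,a)-Q^k(s,\bar a_r(s))}{2H}-\frac12\in[-1,0],\qquad v^k:=v_0^k+u^k,\qquad z^k:=z_0^k+u^k,$$
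with arbitrary pivots in period 1. Let $U^k(s):=\langle\pi^k(\cdot\mid s),z^k(s,\cdot)\rangle$. The performance difference lemma gives
$$\frac{V^k(\pi^k)-V^k(\pi)}{2H}=\sum_sq^\pi(s)\bigl\langle\pi^k(\cdot\mid s)-\pi(\cdot\mid s),\,u^k(s,\cdot)\bigr\rangle.$$
Adding Lemma 2 for zero costs shows that Lemma 2 holds for the new $v^k$ and $z^k$, with its left side divided by $2H$.

We have $0\le v^k\le2H$ and $|\widehat L_b|\le4H\Lambda$. Also $z^k=v^k-\beta_r$ on active pairs, and $z^k\le0$ on inactive pairs. The proof of Lemma 5 bounds the bias of each of the two estimates by $1/(2K)$. These are the properties that Appendix A uses, so Lemma 6 holds.

For $x\sim q^{\bar\pi_r}$, the vector $\phi_r'(x)$ has the law of a kept sample $X_k'$. The second test thus only doubles the failure probabilities in the proof of Lemma 7. The proof of Theorem 1 now bounds $\mathrm{Reg}_K/(2H)$. ∎

## 6 The Memory Threshold

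An *$M$-bit learner* carries a string in $\{0,1\}^M$ from one episode to the next, starting from a fixed string. It knows the episode index and may read an unlimited random tape. Its computation within an episode is unrestricted.

**Theorem 9 (Upper bound).** *In tabular AMDPs with bandit feedback, FN-PO can be run with $O(SA\iota^3)$ bits. Against every adaptive adversary, its regret is $O(H^2\iota^{5/2}\sqrt{SAK})$ with probability at least $1-\delta$.*

*Proof.* Here $D=SA$, so Theorem 1 gives the regret bound. A group covers $x$ exactly when it contains a kept visit to $x$. The estimate (3) depends only on the times and returns of those visits.

Each pair stores its cumulative loss and the values of this loss under the three current references. It also stores its block lengths, $O(\iota)$ counters for the tests, and the kept visits of its at most three pending blocks. We store returns to precision $K^{-3}/4$ and round losses to multiples of $1/K$. This is within the allowed tolerance and takes $O(\iota)$ bits per number.

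It remains to bound the number of stored visits. Let $\rho_0>0$ be the probability of a kept visit to $x$, and let $n_0<4/\rho_0$ be the least power of two that is at least $2/\rho_0$. A group of size $n_0$ covers $x$ with probability above $3/4$. If $n_0\le W/m$, then $x$ passes at $n_0$ except with probability $e^{-m/8}$. If $n_0>W/m$, then every possible block length is below $mn_0$.

So, outside that exceptional event, $\Lambda\le4m/\rho_0$. The $2\Lambda$ episodes used by a block then contain more than $16m$ kept visits with probability at most $e^{-m}$. By a union bound, no such overflow occurs with probability at least $1-\delta/4$. After an overflow, the algorithm plays the uniform policy. ∎

**Theorem 10 (Lower bound).** *Fix a kernel $p$, a policy $\pi^\circ$ and a set $\mathcal T$ of $n$ states. Suppose that all policies agreeing with $\pi^\circ$ outside $\mathcal T$ visit each $s\in\mathcal T$ with the same probability $q^\circ(s)\ge q>0$. Consider any $M$-bit learner with bandit feedback and $M\le nA/2^{13}$, which may know $p$. For every $K$, some adversary that observes only past trajectories forces*
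$$\mathbb E[\mathrm{Reg}_K]\ge\tfrac3{32}\,nqK.$$

The theorem has two consequences.

- **Worst case.** Let $S\ge H\ge2$. Put $n_0=\lfloor(S-1)/(H-1)\rfloor$ reachable states in each layer after the first, with uniform transitions. Then $n=(H-1)n_0\ge S/4$ and $q=1/n_0$. So $SA/2^{15}$ bits force regret $\frac3{32}(H-1)K$.
- **Every kernel.** The hypothesis holds whenever $\pi^\circ$ is uniform and $\mathcal T$ consists of the reachable states of one layer. If all $S$ states are reachable, regret $o(K)$ thus requires $\Omega(SA/H)$ bits.

*Proof.* Mark each pair in $\mathcal T\times[A]$ as *good* independently with probability $1/2$. Divide the episodes into windows of length $w:=\lceil A/(256q)\rceil$, of which only the first may be shorter.

In each episode, each $s\in\mathcal T$ is *live* independently with probability $q/q^\circ(s)$. A pair becomes *spent* when it is played at a live state, and it stays spent until the window ends. At a live state, unspent good pairs cost $0$ and the other pairs cost $1$. All remaining costs are $7/16$.

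Define the *score* of a step as $7/16$ minus its cost. A live visit scores $\chi-9/16$, where $\chi$ indicates an unspent good pair. Every other step scores zero. Fix a window of length $w'\le w$, and let $N$ be the learner's number of live visits in it.

*Step 1 (The comparator).* Call $s\in\mathcal T$ *rich* if it has at least $A/8$ good actions. This has probability at least $3/4$. For $A\le8$ one good action suffices, and for $A>8$ Chebyshev's inequality applies.

The comparator plays a uniformly random good action at rich states and follows $\pi^\circ$ elsewhere. In each episode, it makes a live visit to each $s\in\mathcal T$ with probability exactly $q$. At a rich state, each spent pair lowers its chance of $\chi=1$ by at most $8/A$. No pair is spent in the first episode of the window, and at most $N$ are spent afterward. Its expected score in the window is therefore at least
$$qw'n\Bigl(\frac34-\frac9{16}\Bigr)-\frac{8q(w-1)}{A}\,\mathbb E N\ \ge\ \frac3{16}qw'n-\frac{\mathbb EN}{32}.$$
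So the expected regret in the window is at least $\frac3{16}qw'n-\mathbb EF$, where $F:=\sum_{\text{live visits}}(\chi-17/32)$ is computed along the learner's run.

*Step 2 (The learner).* Fix all randomness except the marks. For $\sigma\in\{0,1\}^M$, let $F_\sigma$ be the value of $F$ when the learner starts the window with memory $\sigma$.

In this run, the learner reads a mark only through a live visit to an unspent pair, and each such mark is a fresh fair bit. A live visit to a spent pair has $\chi=0$. For a fair bit, Hoeffding's lemma gives $\mathbb Ee^{(\chi-17/32)/4}\le1$. Hence $\mathbb Ee^{F_\sigma/4}\le1$ for every fixed $\sigma$.

The actual starting memory may depend on the marks in any way, but
$$\mathbb EF\le\mathbb E\max_\sigma F_\sigma\le4\log\sum_\sigma\mathbb Ee^{F_\sigma/4}\le3M\le\frac3{32}qwn.$$
In the first window the starting memory is fixed, so there $\mathbb EF\le0$. Every window thus has expected regret at least $\frac3{32}qw'n$ against the same comparator. Summing over the windows proves the theorem. ∎

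## 7 Discussion

An adaptive adversary does not change the optimal dependence of the regret on $S$, $A$ and $K$ in tabular AMDPs, or on $d$ and $K$ in linear AMDPs. It does force the learner to keep as much memory as a table of action values, up to logarithmic factors.

The horizon dependence is not tight. Our tabular bound is a factor $H^{1/4}$ above that of SN-PO. It is a factor $H$ above the minimax rate, which occupancy-measure methods attain in the leading term (Li and Tsuchiya, 2026; Zhang, 2026). In linear AMDPs, FN-PO stores all its samples. Theorem 10 says nothing about oblivious adversaries. We have not optimized the constants or the logarithmic factors.

## Appendix A: Local Regret of Each State

We prove Lemma 6. Besides Lemmas 3 and 5, the proof uses only the following properties:

- $0\le v^k\le2H$ and $|\widehat L_b|\le4H\Lambda$;
- $z^k=v^k-\beta_r$ on active pairs, and $z^k\le0$ on inactive pairs.

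Fix $s$ and omit it from the notation. The sum $\sum_{a,b}$ runs over all actions $a$ and all blocks $b=\{t+1,\dots,t+\Lambda\}$ of $a$. Within it, $r$ is the period of $b$ and $\pi_b:=\pi^{t+1}$. Define
$$B(a):=\sum_r\Lambda_r(a),\qquad\bar B:=\sum_r\langle\bar\pi_r,\Lambda_r\rangle,\qquad y:=\log A+4\iota.$$
An active action has $W/\Lambda$ blocks in a period, and $\eta H^2W=1/C_0$.

**Step 1 (Exponential weights).** Since $\eta|\ell_k|\le1$, the standard second-order bound gives, for every action $a^\star$,
$$\sum_k\langle\pi^k,\ell_k\rangle\le\sum_k\ell_k(a^\star)+\frac{\log A}{\eta}+\eta\sum_k\langle\pi^k,\ell_k^2\rangle.$$
Each $\ell_k(a)$ is a sum of at most two block losses. Using $|g_b|\le5H\Lambda$ and $\pi^k\le2\bar\pi_r$, the last term is at most $100\bar B/C_0$.

**Step 2 (Delay).** Let $\mathrm{TV}_b(a)$ be the total variation of $\pi^k(a)$ over $t+1\le k\le t+2\Lambda$. Replace $\pi^k(a)$ by $\pi_b(a)$, both in $\sum_{k\in b}\pi^k(a)z^k(a)$ and in $\pi^{t+2\Lambda}(a)g_b(a)$. The total error is at most $7H\Lambda\,\mathrm{TV}_b(a)$.

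Each update lies in the range of at most two blocks of $a$ from period $r$. By Lemma 3, the terms $\mathrm{TV}_b(a)$ of that period sum to at most $400\eta HW\bar\pi_r(a)$. All errors therefore sum to at most $2800\bar B/C_0$.

Inactive pairs contribute at most zero to $U^k$. Rounding contributes at most $4$ in total. Finally, $\pi_b\ge\bar\pi_r/2$ gives $\sum_{a,b}\pi_b(a)\Lambda\beta_r(a)/2\ge\bar B/4$. Hence
$$\sum_kU^k\le\sum_k\langle\pi^k,\ell_k\rangle+\sum_{a,b}\pi_b(a)\bigl(L_b(a)-\widehat L_b(a)\bigr)-\frac{\bar B}4+\frac{2800\bar B}{C_0}+4.\tag{5}$$
For the comparator, $v^k\ge0$ in its inactive periods, so
$$\sum_k\ell_k(a^\star)\le\sum_kv^k(a^\star)+\sum_b\bigl(\widehat L_b(a^\star)-L_b(a^\star)\bigr)-\frac{B(a^\star)}2+2.\tag{6}$$

**Step 3 (Noise).** Let $\Delta_b(a)$ be $\widehat L_b(a)-L_b(a)$ minus its bias. Given $\mathcal F_t$, it has mean zero and lies in an interval of length $10H\Lambda$. It is $\mathcal F_{t+2\Lambda}$-measurable.

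Sort the blocks into at most $3\iota$ classes, by their length $\Lambda$ and the parity of $t/\Lambda$. Within a class, the ranges $\{t+1,\dots,t+2\Lambda\}$ are disjoint.

Let the weights $\alpha_b$ be either $\pi_b$ or the point mass at $a^\star$. Let $\bar\alpha_b\le1$ be the total weight of the actions that have $b$ as a block. Summing over those actions, Hoeffding's lemma gives
$$\mathbb E\Bigl[\exp\Bigl(\pm\eta\sum_a\alpha_b(a)\Delta_b(a)\Bigr)\Bigm|\mathcal F_t\Bigr]\le\exp\bigl(13\eta^2H^2\Lambda^2\bar\alpha_b\bigr).$$
Each class thus defines an exponential supermartingale. Applying Markov's inequality at level $e^y$ to each class,
$$-\sum_{a,b}\pi_b(a)\Delta_b(a)\le\frac{26\bar B}{C_0}+\frac{3\iota y}{\eta},\qquad\sum_b\Delta_b(a^\star)\le\frac{13B(a^\star)}{C_0}+\frac{3\iota y}{\eta}.$$
Each of these inequalities fails with probability at most $3\iota e^{-y}$.

**Step 4 (Bias).** Let $\gamma_r$ be either $\langle\bar\pi_r,\xi_r\rangle$ or $\xi_r(a^\star)$. It is $\mathcal H_{r+2}$-measurable. By Lemma 5, $0\le\eta\gamma_r\le1$ and $\mathbb E[e^{\eta\gamma_r}\mid\mathcal H_r]\le1+2\eta/K$.

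Treating odd and even periods separately gives $\sum_r\gamma_r\le2(y+1)/\eta$, except with probability $2e^{-y}$. The biases in (5) sum to at most $2\sum_r\langle\bar\pi_r,\xi_r\rangle$. Those in (6) sum to at most $\sum_r\xi_r(a^\star)$.

**Step 5 (Conclusion).** Take a union bound over the learner's events and those of all $A$ choices of $a^\star$. The failure probability is at most $(A+1)(3\iota+2)e^{-y}\le e^{-\iota}$. Otherwise, for every $a^\star$,
$$\sum_k\bigl(U^k-v^k(a^\star)\bigr)\le\frac{C\iota y}{\eta}+\Bigl(\frac{2926}{C_0}-\frac14\Bigr)\bar B+\Bigl(\frac{13}{C_0}-\frac12\Bigr)B(a^\star).$$
Both coefficients are negative for $C_0=12000$, and $y\le4J$. ∎
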